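# Sharp Thresholds for the Causal Stabilisation of Stochastic Systems with Zero Dynamics of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a minimum-phase system in stochastic normal form can be stabilised without feeding back the white noise. We exhibit a planar polynomial system which the idealistic, noise-cancelling control stabilises globally, but whose paths from an open half-plane are almost surely unbounded under every causal input that is bounded on bounded sets of states. Arbitrary impulses with any fixed period do not help. We then locate the onset of this obstruction. Suppose that the zero dynamics vanishes to an odd order $N$ and is stable at that order, that the noise in the input channel vanishes to order $q$ on the zero-output manifold, and that $m$ integrations separate this channel from the variables driving the internal dynamics. All such systems can be locally stabilised in probability by Lipschitz feedback, with or without periodic impulses, if and only if $N<2q$. They can all be so stabilised by a bounded causal input if and only if $N<4qm$. When the internal diffusion has no term linear in the output and its derivatives, we also find the optimal blow-up rate of the input and, for $m=1$, the optimal Hölder exponent and impulse rate.

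## I. Introduction

A basic use of the normal form of a deterministic system is local stabilisation. If the zero dynamics is asymptotically stable, a smooth feedback which linearises and stabilises the output dynamics stabilises the whole system [1]. The zero dynamics need not be exponentially stable. In that critical case high gain alone may fail [2, Ch. 4], but exact cancellation is always available.

Mellone and Scarciotti [3] extended the normal form to Itô systems. Exact cancellation then requires the white noise, so they call the resulting control *idealistic*. They approximate it by a hybrid controller which compensates for the noise with periodic impulses (see also [4]). They also give a stabilisation result without compensation [3, Proposition 4], in which the noise in the input channel must vanish identically on the zero-output manifold. This leaves open how far that condition can be relaxed, and whether some causal controller can always replace the idealistic one on an infinite horizon.

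In this paper we show that the gap between idealistic and causal control can be impossible to close with bounded inputs. Consider

$$
dy=u\,dt+\sigma\eta\,d\mathcal W_t,\qquad \dot\eta=-\eta^5+y^2,\qquad \sigma\neq0. \tag{1}
$$

The idealistic control yields $\dot y=-y$ and stabilises the origin globally. Now let $u$ be any adapted input which is bounded on bounded sets of states, and allow arbitrary impulses with a fixed period. We prove that, if $\eta_0>0$, the state leaves every bounded set with probability one. This holds however small $|\sigma|$ and the period are, although the noise is matched and vanishes at the equilibrium.

Sufficient conditions for stochastic stabilisation are well developed. They include backstepping [5], [6] and designs for input-to-state stable inverse dynamics under small-gain conditions near the origin [7], [8]. On the negative side, [9] gives instabilisability conditions for linear systems under input constraints. The recent work [10] studies sampled-data stabilisation with high probability and shows that almost sure stabilisation can fail for every period. The obstruction found here is local, occurs with probability one, and holds for every finite input bound. To our knowledge, neither it nor its thresholds have been identified before.

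The contributions are the following, with $N$, $q$ and $m$ as in the abstract.

1. We prove a single lower bound which limits the regularity of the feedback, the frequency of the impulses and the size of the input. It covers controllers that know the whole past of the Brownian motion.
2. For zero dynamics that is stable of order $N$, in any dimension, we construct controllers which show that the thresholds $2q$ and $4qm$ are exact.
3. When the internal diffusion has no term linear in the output and its derivatives, these controllers attain the optimal worst-case exponents. The input grows at most as $|z|^{-(N-4qm)/(4m-2)}$ when $N>4qm$. For $m=1$ and $N>2q$, the impulse rate is $|z|^{-(N-2q)}$ and, if $N<4q$, the Hölder exponent is $4q/N-1$.

The constructions borrow three classical tools: weighted homogeneous feedback [11], [12], perturbed Lyapunov functions [13], and Korobov's implicit Lyapunov function [14], [15].

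Section II defines the systems and controllers. Section III proves the lower bound, Section IV builds the controllers, and Section V combines the two. An example and conclusions follow in Sections VI and VII. Two technical lemmas are proved in the Appendix.

**Notation.** The Euclidean norm is $|\cdot|$. The process $\mathcal W_t$ is a scalar Brownian motion with respect to a filtration $\mathcal F_t$ satisfying the usual conditions, and $\xi_t=\dot{\mathcal W}_t$. Equations are meant in Itô's sense. The letters $c$ and $C$ denote positive constants which may change from line to line.

## II. Preliminaries

In this section we specify the classes of systems and the resources available to a controller. We consider the normal form of [3] with no input in the diffusion, namely

$$
\begin{aligned}
\dot z_i&=z_{i+1},\qquad i=1,\dots,r-1,\\
dz_r&=v\,dt+c_s(z)\,d\mathcal W_t,\\
d\eta&=p_d(z)\,dt+p_s(z)\,d\mathcal W_t .
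\end{aligned}\tag{2}
$$

Here $z=(\zeta,\eta)\in\mathbb R^n$, $\zeta=(z_1,\dots,z_r)$, $n>r$ and $y=z_1$. The maps $c_s$, $p_d$, $p_s$ are smooth and vanish at the origin. The physical input $u$ is given by $v=c_d(z)+b(z)u$, where $c_d$ and $b$ are smooth, $c_d(0)=0$ and $b(0)\ne0$. Hence the local regularity and growth properties considered below are the same for $u$ and $v$.

The zero dynamics has drift $f_0(\eta)=p_d(0,\eta)$ and diffusion $l_0(\eta)=p_s(0,\eta)$. Its generator is denoted by $\mathcal L_0$.

**Definition 1.** (Order of Stability) Let $N\ge1$ be odd and $N'=(N+1)/2$. The zero dynamics is *stable of order $N$* if $f_0=O(|\eta|^N)$, $l_0=O(|\eta|^{N'})$ and

$$
\mathcal L_0V\le-c|\eta|^{N-1}V\qquad\text{for small }\eta\neq0,
$$

for some $V$ which is positive and $C^2$ away from zero, and positively homogeneous of some degree $\mu>0$.

*Remark 1.* If $l_0\equiv0$, this holds whenever the first nonzero Taylor term of $f_0$ has degree $N$ and is asymptotically stable [16]. Mean-square stability is not required. For instance, the zero dynamics in the example of [3] has linear part $d\eta=-2\eta\,dt+3\eta\,d\mathcal W_t$. It is stable of order one, with $V=|\eta|$.

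**Definition 2.** Let $q\ge1$ and $1\le m\le r$ be integers, and set $\zeta'=(z_1,\dots,z_{r-m+1})$. System (2) belongs to $\mathcal C(N,q,m)$ if

- its zero dynamics is stable of order $N$;
- $c_s(0,\eta)=O(|\eta|^q)$;
- $p_d$ and $p_s$ depend only on $(\zeta',\eta)$.

It belongs to $\mathcal C_0(N,q,m)$ if, in addition, $\partial_\zeta p_s(0)=0$.

For $m=1$ the third condition is void.

**Definition 3.** (Causal Controller) A *causal controller* applies $v_t=g(t,z_t)+w_t$, where $g$ is a Borel feedback law and $w$ is progressively measurable. At a sequence of stopping times, called *updates*, it may add any jump to $z_r$ and replace $g$ by another law, using the information then available.

Let $0<\alpha\le1$ and $\beta,\gamma\ge0$. The controller has *type $(\alpha,\beta,\gamma)$* on a closed ball $\mathcal B$ centred at the origin if the following hold while the state is in $\mathcal B$, with deterministic constants $M,\varepsilon>0$ independent of the initial state.

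- **(R)** $|g(t,z)|\le M$ and $|g(t,z)-g(t,\bar z)|\le M|z-\bar z|^\alpha$ for $z,\bar z\in\mathcal B$.
- **(U)** Any two updates $t_1<t_2$ satisfy $\int_{t_1}^{t_2}|z_t|^{-\beta}dt\ge\varepsilon$.
- **(A)** $|w_t|\le M|z_t|^{-\gamma}$.

The labels stand for regularity, update rate and amplitude. The hybrid controller of [3] has $\alpha=1$, $\beta=0$ and $w\equiv0$, and so does every bounded periodic sample-and-hold law. An arbitrary bounded adapted input corresponds to $g\equiv0$ and $\gamma=0$. Solutions are taken to be adapted and right-continuous, and the lower bound applies to every solution.

**Problem 1.** (Causal Stabilisation) Find a causal controller such that, for every $\delta>0$,

$$
\lim_{z_0\to0}\mathbb P\Big(\sup_{t\ge0}|z_t|\le\delta,\ \lim_{t\to\infty}z_t=0\Big)=1,
$$

where $z_0$ denotes the initial state.

## III. An Obstruction to Causal Stabilisation

In this section we assume $N>2q$ and set

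$$
\theta=\frac{N-2q}{2m-1},\qquad \alpha^*=\frac{2q-\theta}{2q+\theta},\qquad \gamma^*=\frac\theta2-q=\frac{N-4qm}{4m-2}. \tag{3}
$$

These numbers have a simple heuristic meaning. When $|\eta|\approx\rho$, a controller with reaction time $h$ leaves fluctuations of size $\rho^qh^{m-1/2}$ in $\zeta'$. Their square overcomes the restoring term $\rho^N$ unless $h\lesssim\rho^\theta$. Reacting this fast takes an input of size $\rho^qh^{-1/2}\gtrsim\rho^{-\gamma^*}$. We now prove that no causal strategy does better.

**Assumption 1.** The variable $\eta$ is scalar and $p_s\equiv0$. There are $c_1,C_1>0$ and $\sigma\ne0$ such that, on $\mathcal B\cap\{\eta\ge0\}$,

$$
c_1|\zeta'|^2-C_1\eta^N\le p_d\le C_1(|\zeta'|^2+\eta^N),\qquad
|c_s-\sigma\eta^q|\le C_1(\eta^{q+1}+|\zeta'|).
$$

The model case is

$$
c_s=\sigma\eta^q,\qquad p_d=-\eta^N+|\zeta'|^2,\qquad p_s=0. \tag{4}
$$

It belongs to $\mathcal C_0(N,q,m)$ and satisfies Assumption 1 on every ball. The idealistic control, which adds $-\sigma\eta^q\xi_t$ to a stabilising linear feedback of $\zeta$, makes $\zeta$ decay exponentially. It therefore stabilises (4) globally.

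Let $T_{\mathcal B}$ be the exit time from $\mathcal B$. We consider controllers of type $(\alpha,\beta,\gamma)$ on $\mathcal B$ with

$$
\alpha>\alpha^*,\qquad\beta<\theta,\qquad\text{and either }w\equiv0\text{ or }\gamma<\gamma^*. \tag{5}
$$

The next lemma, proved in Appendix A, shows that such controllers can seldom keep $\zeta'$ small.

**Lemma 1.** Let Assumption 1 and (5) hold, and fix $L>0$. There exist $\Lambda,\rho_0>0$ with the following property. Let $T$ be a finite stopping time, let $\rho\in(0,\rho_0]$ be $\mathcal F_T$-measurable, and set $h=\Lambda\rho^\theta$. Let $\mathcal Q$ be the event that $T+h<T_{\mathcal B}$, no update occurs in $(T,T+h)$, and

$$
\sup_{T\le t\le T+h}|\eta_t-\rho|\le L\rho^Nh,\qquad\int_T^{T+h}|\zeta'_t|^2dt\le L\rho^Nh .
$$

Then $\mathbb P(\mathcal Q\mid\mathcal F_T)\le1/4$.

**Theorem 1.** Let $N>2q$, and let Assumption 1 and (5) hold. There exists $\rho_0>0$ such that the following hold for every initial state in $\mathcal B$ with $\eta_0>0$.

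1. The time $T^*=T_{\mathcal B}\wedge\inf\{t:\eta_t\ge\rho_0\}$ satisfies $\mathbb E\,T^*\le\eta_0^{1-N}/((N-1)C_1)$. In particular, the controller does not solve Problem 1.
2. If $c_s\neq0$ on $\mathcal B\cap\{\eta>0\}$, then $T_{\mathcal B}<\infty$ almost surely.

*Proof.* 1) Before $T_{\mathcal B}$ we have $\dot\eta\ge-C_1\eta^N$, so $\eta$ stays positive. The function $\Phi=\eta^{1-N}/(N-1)$ satisfies

$$
\dot\Phi\le C_1-c_1|\zeta'|^2/\eta^N. \tag{6}
$$

Set $L_0=2^{N+3}C_1/c_1$ and $L=L_0+C_1(L_0+2^{N+1})$, and take $\Lambda$ and $\rho_0$ from Lemma 1. Decrease $\rho_0$ so that, for $\rho\le\rho_0$ and $h=\Lambda\rho^\theta$,

$$
L\rho^Nh\le\rho/2,\qquad 2h(\rho/2)^{-\beta}<\varepsilon,\qquad \Phi(\rho)\ge6C_1h. \tag{7}
$$

Let $T_0=0$. On $\{T_i<T^*\}$ set $\rho=\eta_{T_i}$, $h=\Lambda\rho^\theta$ and $T_{i+1}=T_i+2h$. Otherwise set $T_{i+1}=T_i$. Define $Y_i=\Phi(\eta_{T_i})$ if $T_i<T^*$, and $Y_i=0$ otherwise.

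Consider a block $[T_i,T_{i+1}]$ with $T_i<T^*$, and let $I(t)=\int_{T_i}^t|\zeta'|^2$. While the state is in $\mathcal B$, $I\le L_0\rho^Nh$ and $\eta\le2\rho$, Assumption 1 gives

$$
|\eta_t-\rho|\le L\rho^Nh\le\rho/2. \tag{8}
$$

By continuity, the proviso $\eta\le2\rho$ can be dropped. There are three cases.

- If $T_{i+1}\ge T^*$, then $Y_{i+1}=0\le Y_i-6C_1h$ by (7).
- Suppose that $T_{i+1}<T^*$ and $I$ reaches $L_0\rho^Nh$ within the block. Then (6) and (8) give $Y_{i+1}\le Y_i+2C_1h-c_12^{-N}L_0h=Y_i-6C_1h$.
- In the remaining case (6) gives $Y_{i+1}\le Y_i+2C_1h$, and (8) holds on the whole block. By (7) and (U), the block contains at most one update. Hence the event $\mathcal Q$ occurs on one of its two halves.

By Lemma 1, the third case has conditional probability at most $1/2$. Therefore

$$
\mathbb E[Y_{i+1}\mid\mathcal F_{T_i}]\le Y_i-C_1(T_{i+1}-T_i),
$$

and so $\mathbb E\lim_iT_i\le\Phi(\eta_0)/C_1$. By (6), $\eta$ is bounded away from zero on bounded time intervals, so the $T_i$ cannot accumulate before $T^*$. Thus $T^*\le\lim_iT_i$. Since $\rho_0$ does not depend on the initial state, Problem 1 is not solved.

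2) Restart the previous argument at integer times. On $\{T_{\mathcal B}=\infty\}$, almost surely $\eta\ge\rho_0$ at arbitrarily late times. Fix $h_0>0$ so small that, after any such time and until $T_{\mathcal B}$, we have $\eta\ge\rho_0/2$ and at most one update for a duration $2h_0$.

On the compact set $\mathcal B\cap\{\eta\ge\rho_0/2\}$ we have $|c_s|\ge c_2>0$ and $|v|\le M'$. Extend the integrand $c_s$ by the constant $c_2$ after $T_{\mathcal B}$. Then $\int c_s\,d\mathcal W$ gains quadratic variation at least $c_2^2h_0$ on each half of the interval.

By the Dambis–Dubins–Schwarz theorem, on each half this martingale oscillates by more than $\operatorname{diam}\mathcal B+M'h_0$ with conditional probability at least a fixed $\pi_0>0$. One half is free of updates, so if both oscillations occur the state leaves $\mathcal B$. Each trial thus causes an exit with conditional probability at least $\pi_0^2$. Surviving infinitely many disjoint trials has probability zero. ∎

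*Remark 2.* For system (4) the second statement applies to every ball on which (5) holds. Taking $r=m=q=1$ and $N=5$ gives $\theta=3$ and $\gamma^*=1/2$, which proves the claim made about (1). There is no conflict with [3, Theorem 2], which fixes the time and lets the period tend to zero.

## IV. Stabilising Controllers

In this section we construct controllers for every system in $\mathcal C(N,q,m)$. The main difficulty is the part of $p_d$ which is linear in $\zeta'$. It can be much larger than the restoring term $f_0$, so it has to be averaged out accurately.

### A. A Lyapunov criterion

If $N<2q$ we replace $q$ by $N'$, which only enlarges the class. We then set

$$
a=\begin{cases}N/2,&\text{if }N>2q\text{ and the system is in }\mathcal C_0(N,q,m),\\ N',&\text{otherwise,}\end{cases}
\qquad \nu=\frac{2(a-q)}{2m-1}. \tag{9}
$$

Thus $1\le q\le a\le N'$ and $2a\ge N$. Moreover, $\nu=0$ if $N<2q$, and $\nu=\theta$ if $a=N/2$.

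Fix $k>\max\{\mu,2a+2\nu\}$, and set $K=k+N-1$ and $\kappa=\mu/k\in(0,1)$. The function $V_1=V^{1/\kappa}$ is homogeneous of degree $k$ and is $C^2$ everywhere. Let $\ell=(\partial_\eta V_1)l_0/V_1$, with $\ell(0)=0$. Then $\ell=O(|\eta|^{N'-1})$, and Definition 1 gives

$$
\mathcal L_0V_1-\tfrac{1-\kappa}{2}\ell^2V_1\le-c_0|\eta|^K \tag{10}
$$

near zero, for some $c_0>0$. Fix $\lambda>0$ such that $\ell^2\le\lambda$ near zero.

Let $\chi=(z_1,\dots,z_{r-m})$, which is absent if $m=r$. Choose $s=z_{r-m+1}-F_0\chi$ so that

$$
\dot\chi=H\chi+B_0s,
$$

where all eigenvalues of $H$ have real part less than $-\lambda$. With $s_1=s$ and $s_{i+1}=\dot s_i$ for $i<m$, we obtain

$$
ds_m=\bar v\,dt+c_s\,d\mathcal W_t,
$$

where $v-\bar v$ is linear in $\zeta$.

Each controller below depends on a small parameter $\varepsilon$, may contain an integrator or a timer, and is smooth away from the origin. The origin refers to all states except the timer, which lies in $[0,1]$. A solution that reaches the origin is held there.

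To each controller we associate a continuous function $\bar s\ge|s|$ of the state such that

$$
R=\big(|\eta|^{4a}+(|\chi|^2+\bar s^2)^2\big)^{1/(4a)} \tag{11}
$$

vanishes exactly at the origin. The following criterion is proved in Appendix B.

**Lemma 2.** Suppose that there are continuous functions $\psi$ and $S\ge0$ of the closed-loop state, with $S>0$ whenever $\bar s>0$, which have the following properties near the origin. All constants are independent of $\varepsilon$.

1. $\psi$ does not jump, $|\psi|\le C\bar s$, and
$$d\psi=\big(-s+O(\varepsilon R^N)\big)dt+O(\varepsilon R^{N'})\,d\mathcal W_t.$$
2. $S$ does not jump upwards, and both $S$ and its diffusion coefficient are $O(\varepsilon R^K)$. For some fixed $j\ge1$, its drift is at most $\big(C\varepsilon-c(\bar s/R^a)^j\big)R^K$.

Then the controller solves Problem 1 for all sufficiently small $\varepsilon$.

### B. Static and hybrid control laws

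Here we take $m=1$, which is allowed for every system, and $\bar s=|s|$. Let $\mathcal A$ be the generator of the system with $\bar v=0$. Define

$$
\tau=\varepsilon R^\nu,\qquad\Gamma=\mathcal A\tau+c_s^2\,\frac{\partial_s\tau}{s}.
$$

Since $R^{4a}$ is a polynomial which is even in $s$, both functions are smooth away from the origin. The static law is

$$
\bar v=-\frac{(1+\Gamma)\,s}{\tau+s\,\partial_s\tau}. \tag{12}
$$

The hybrid law uses a timer $\phi$, initialised at one, and is given by

$$
\bar v=0,\qquad\dot\phi=-\frac{1+\phi\Gamma}{\tau},\qquad (s,\phi)\mapsto(0,1)\ \text{ when }\phi=0. \tag{13}
$$

The term $\Gamma$ cancels the bias that a state-dependent gain would otherwise create in the time average of $s$.

**Theorem 2.** For every system in $\mathcal C(N,q,1)$ and all sufficiently small $\varepsilon$, both (12) and (13) solve Problem 1. Moreover:

- if $\nu=0$, then (12) is linear and (13) has period $\varepsilon$;
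- if $0<\nu<a$, then (12) is Hölder continuous near the origin with exponent $1-\nu/a$;
- in all cases, (13) uses a linear feedback between impulses and satisfies (U) with $\beta=\nu$.

*Proof.* Give weight $a$ to $\chi$ and $s$, and weight one to $\eta$. Let $\mathcal O_i$ be the set of functions which are smooth away from the origin and whose derivatives of each total weight $i'\ge0$ are $O(R^{i-i'})$. By Taylor's formula, a smooth function which is $O(R^i)$ belongs to $\mathcal O_i$. Hence

$$
c_s\in\mathcal O_q,\qquad p_s\in\mathcal O_{N'},\qquad p_d,\ \dot\chi\in\mathcal O_a .
$$

By homogeneity, $R^\nu\in\mathcal O_\nu$ and $s^{-1}\partial_sR^\nu\in\mathcal O_{\nu-2a}$. Since $\nu=2a-2q$, it follows that $\Gamma/\varepsilon\in\mathcal O_0$. Thus $|\Gamma|\le1/2$ for small $\varepsilon$. Also, $0\le s\,\partial_s\tau\le(\nu/a)\tau$.

We verify the hypotheses of Lemma 2, setting $\phi\equiv1$ in the case of (12). Let $\psi=\phi\tau s$. It vanishes immediately before and after each impulse, so it does not jump. By Itô's formula, the drift of $\tau s$ is

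$$
(\tau+s\,\partial_s\tau)\bar v+s\Gamma+c_s(\partial_\eta\tau)p_s .
$$

Under either law, therefore,

$$
d\psi=\big(-s+\phi c_s(\partial_\eta\tau)p_s\big)dt+\phi\big((\tau+s\,\partial_s\tau)c_s+s(\partial_\eta\tau)p_s\big)d\mathcal W_t .
$$

We have $q+\nu=2a-q\ge N'$. This is clear if $a=N'$, and follows from $q\le(N-1)/2$ if $a=N/2$. Hence the error in the drift is $O(\varepsilon R^{q+\nu-1+N'})=O(\varepsilon R^N)$, and the diffusion coefficient is $O(\varepsilon R^{N'})$.

Next let $S=\varepsilon(1+\phi)|s|^j$, with $j=(K+\nu)/a>2$. It is $O(\varepsilon R^K)$ and is reset to zero by an impulse. The feedback in (12), or the timer in (13), contributes at most

$$
-c|s|^jR^{-\nu}=-c(|s|/R^a)^jR^K
$$

to its drift. The Itô correction is $O(\varepsilon R^{K+\nu-2a+2q})=O(\varepsilon R^K)$. The diffusion coefficient is $O(\varepsilon R^{K+\nu-a+q})=O(\varepsilon R^K)$. Thus Lemma 2 applies.

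If $\nu=0$, then $\tau=\varepsilon$ and $\Gamma=0$, which gives the first property. Since $R\ge c|z|$ near the origin, $|\dot\phi|\le C\varepsilon^{-1}|z|^{-\nu}$, which gives the third.

For the second, fix $\varepsilon$. The law (12) lies in $\mathcal O_{a-\nu}$, so $|\bar v|\le CR^{a-\nu}$ and $|\partial_z\bar v|\le CR^{-\nu}$. The function $R^a$ is Lipschitz. Take $z,\bar z$ with $R(z)\ge R(\bar z)$. If $|z-\bar z|\le cR(z)^a$ with $c$ small, use the gradient bound along the segment. Otherwise use the bound on $|\bar v|$. In both cases $|\bar v(z)-\bar v(\bar z)|\le C|z-\bar z|^{1-\nu/a}$. ∎

### C. A dynamic law for general $m$

We now let $N>2q$ and exploit the $m$ integrations to reduce the input. Add the controller state $s_0$, with $\dot s_0=s_1$ and zero initial value. Set $e_i=\varepsilon^{i-1}s_i$ for $i=0,\dots,m$. If $(A,B)$ denotes the chain of $m+1$ integrators, then

$$
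de=\varepsilon^{-1}(Ae+\varepsilon^mB\bar v)\,dt+\varepsilon^{m-1}Bc_s\,d\mathcal W_t .
$$

Give $e_i$ the weight $a_i=a-(i-1)\nu$, so that $a_m=q+\nu/2$. Let $G=\operatorname{diag}(a_0,\dots,a_m)$. Following [14], define

$$
E(t)=\exp(-At)BB^\top\exp(-A^\top t),\qquad X=\int_0^1(1-t)E\,dt,\qquad F=-\tfrac12B^\top X^{-1}.
$$

We have $\dot E=-AE-EA^\top$ and $GE+EG=2a_mE+\nu t\dot E$. Integration by parts gives

$$
\begin{aligned}
(A+BF)X+X(A+BF)^\top&=-\int_0^1E\,dt<0,\\
GX+XG&=\int_0^1\big(2q(1-t)+\nu t\big)E\,dt>0 .
\end{aligned}\tag{14}
$$

By the second inequality, for $e\ne0$ there is a unique number $\|e\|>0$ such that $\hat e=\|e\|^{-G}e$ satisfies $\hat e^\top X^{-1}\hat e=1$. It is smooth in $e\neq0$ and homogeneous of weighted degree one. Set $\|0\|=0$.

Let $\bar s=C_2\|e\|^a$, with $C_2$ such that $\bar s\ge|e_1|=|s|$. Let $\Upsilon$ be a smooth function with values in $[0,1]$, equal to zero on $[0,1]$ and to one on $[2,\infty)$. The control law is

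$$
\bar v=\varepsilon^{-m}\,\Upsilon\!\Big(\frac{\bar s}{\varepsilon R^a}\Big)\|e\|^{q-\nu/2}F\hat e . \tag{15}
$$

**Theorem 3.** Let $N>2q$. For every system in $\mathcal C(N,q,m)$ and all sufficiently small $\varepsilon$, the law (15) solves Problem 1. It is continuous if $\nu<2q$. If $\nu\ge2q$, it satisfies $|v|\le M|z|^{-(\nu/2-q)}$ near the origin.

*Proof.* The cutoff makes (15) smooth away from the origin. The first hypothesis of Lemma 2 holds with $\psi=-s_0=-\varepsilon e_0$, since $d\psi=-s\,dt$ and $|e_0|\le C\|e\|^{a+\nu}$.

Let $S=\varepsilon\|e\|^{K+\nu}$, which is $C^2$ because $K+\nu>2a_0$. Differentiating the identity $\hat e^\top X^{-1}\hat e=1$ shows that the first-order part of the drift of $S$ is

$$
(K+\nu)\|e\|^K\,\frac{\hat e^\top X^{-1}(A+\Upsilon BF)\hat e}{\hat e^\top X^{-1}G\hat e}.
$$

Where $\Upsilon=1$, this is at most $-c\|e\|^K$ by (14). Elsewhere it is $O(\|e\|^K)$, and there $\|e\|^K=O(\varepsilon R^K)$.

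Since $a_i\ge q$ for all $i$, we have $\varepsilon^{m-1}c_s=O(R^q)$ uniformly in $\varepsilon$. Hence the Itô correction is $O(\varepsilon R^{K+\nu-2a_m+2q})=O(\varepsilon R^K)$, and the diffusion coefficient is $O(\varepsilon R^{K+\nu/2})$. Lemma 2 applies with $j=K/a$.

For fixed $\varepsilon$, the quantities $\|e\|$ and $R$ are comparable wherever $\Upsilon\ne0$. Thus $|\bar v|\le CR^{q-\nu/2}$. Together with $R\ge c|z|$, this gives the remaining claims. ∎

## V. Sharp Thresholds

We now combine the two preceding sections. Since $N$ is odd, it never equals $2q$ or $4qm$.

**Corollary 1.** Fix $n>r\ge m\ge1$, $q\ge1$ and an odd $N$. Problem 1 is solvable for every system in $\mathcal C(N,q,m)$

1. by Lipschitz state feedback, with or without periodic impulses, if and only if $N<2q$;
2. by a bounded adapted input, with or without periodic impulses, if and only if $N<4qm$.

For solvability on all of $\mathcal C_0(N,q,m)$, the following exponents are optimal and attained.

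3. If $N>4qm$, the least $\gamma$ for which adapted inputs with $|v|\le M|z|^{-\gamma}$ suffice is $(N-4qm)/(4m-2)$.
4. If $m=1$ and $2q<N<4q$, the largest Hölder exponent for static feedback is $4q/N-1$.
5. If $m=1$ and $N>2q$, the least $\beta$ for which Lipschitz feedback with impulses obeying (U) suffices is $N-2q$.

*Proof.* For necessity, take system (4), append $n-r-1$ equations $\dot\eta_i=-\eta_i^N$ started at zero, and apply Theorem 1. Observe that $\alpha^*<1$ and $\theta>0$ when $N>2q$, and that $\gamma^*>0$ when $N>4qm$. For $m=1$ we have $\theta=N-2q$ and $\alpha^*=4q/N-1$.

Sufficiency in 1), 4) and 5) follows from Theorem 2, and in 3) from Theorem 3. For 2), the case $N<2q$ is covered by 1). If $2q<N<4qm$, then $2a\le N+1\le4qm$. Hence $\nu\le2q$, and the input of Theorem 3 is bounded. ∎

*Remark 3.* Proposition 4 of [3] assumes $c_s(0,\eta)\equiv0$ and $\partial_\zeta c_s(0)=0$. For zero dynamics that is stable of order $N$, and with stability understood as in Problem 1, the second assumption can be dropped. The first can be relaxed to $c_s(0,\eta)=O(|\eta|^{(N+1)/2})$, and to no lower order. Periodic compensation of the noise does not move this threshold.

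## VI. Illustrative Example

In this section we apply the results to the family

$$
dy=u\,dt+\sigma\eta\,d\mathcal W_t,\qquad\dot\eta=-\eta^N+y^2,
$$

for which $r=m=q=1$. When $\sigma=0$, the feedback $u=-y$ stabilises it globally for every odd $N$. When $\sigma\neq0$, Theorems 1–3 give the following.

| $N$ | Control without impulses | Impulses added to Lipschitz feedback |
|---|---|---|
| $1$ | linear feedback suffices | none needed |
| $3$ | Hölder exponent $1/3$, and no larger | rate $\lvert z\rvert^{-1}$, and no lower power |
| $\ge5$ | input of size $\lvert z\rvert^{-(N-4)/2}$, and no lower power | rate $\lvert z\rvert^{-(N-2)}$, and no lower power |

The case $N=3$ can be checked by hand on the invariant half-plane $\eta\ge0$. Take $u=-k_0\operatorname{sgn}(y)|y|^{1/3}$. The drift of $\eta+|y|^{8/3}$ is

$$
-\eta^3-\big(\tfrac83k_0-1\big)y^2+\tfrac{20}{9}\sigma^2|y|^{2/3}\eta^2 .
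$$

By Young's inequality, this is at most $-\eta^3/3-y^2$ for large $k_0$. Hence almost every path from the half-plane converges to the origin. If the exponent $1/3$ is increased by any amount, or the same law is sampled and held with any fixed period, then by Theorem 1 almost every path with $\eta_0>0$ is unbounded.

Finally, suppose that the input and the noise act on $\dot y$ instead of $y$, so that $r=m=2$. Continuous dynamic feedback then stabilises the cases $N=5$ and $N=7$, while bounded inputs fail from $N=9$ onwards.

## VII. Conclusions

We have shown that stability of the zero dynamics does not guarantee stabilisability by bounded causal inputs, even when the idealistic control stabilises globally. For zero dynamics that is stable of order $N$, the exact worst-case thresholds are $N<2q$ for Lipschitz and periodic hybrid control, and $N<4qm$ for bounded inputs.

Three questions remain open. If $\partial_\zeta p_s(0)\ne0$, the thresholds are exact, but our upper bounds on the exponents have $N+1$ in place of $N$. For $m\ge2$ we have not determined the optimal Hölder exponent or impulse rate. Finally, Definition 1 does not cover zero dynamics in which critical modes oscillate or coexist with exponentially stable ones.

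## Appendix

### A. Proof of Lemma 1

Work conditionally on $\mathcal F_T$, on the event $T<T_{\mathcal B}$. Shift time and the Brownian motion so that $T=0$ and $\mathcal W_0=0$. Set $\delta=\rho^q\sqrt h$. The symbol $o(\cdot)$ refers to deterministic bounds as $\rho\to0$ with $\Lambda$ fixed. By (5),

$$
h\delta^{\alpha-1}=o(1),\qquad\text{and}\qquad h\rho^{-\gamma}=o(\delta)\ \text{ unless }w\equiv0. \tag{16}
$$

*The noise.* On $\mathcal Q$, Assumption 1 and $N\ge2q+1$ give

$$
\int_0^h(c_s-\sigma\rho^q)^2dt\le C(\rho^{2q+2}+\rho^N)h\le C\rho\,\delta^2 .
$$

Let $\mathcal N_t=\int_0^t(c_s-\sigma\rho^q)\,d\mathcal W$, stopped at $T_{\mathcal B}$ or when its quadratic variation exceeds this bound. Doob's inequality gives

$$
\mathbb P\Big(\sup_{t\le h}|\mathcal N_t|>\rho^{1/4}\delta\Big)\le C\sqrt\rho,\qquad\mathbb P\Big(\sup_{t\le h}|\mathcal W_t|>4\sqrt h\Big)\le\frac1{16}.
$$

Let $\mathcal Q'$ be $\mathcal Q$ with these two events removed.

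*The control.* For the law $g$ in force at time zero, define

$$
g_\delta(t,z)=\inf_{\bar z\in\mathcal B}\big\{g(t,\bar z)+M\delta^{\alpha-1}|z-\bar z|\big\}.
$$

This function is Lipschitz in $z\in\mathbb R^n$ with constant $M\delta^{\alpha-1}$. By (R), $|g-g_\delta|\le M\delta^\alpha$ on $\mathcal B$.

Let $\zeta^0$ solve the noise-free chain of integrators with input $v^0=g_\delta(t,\zeta^0,\rho)$, starting from the current value of $\zeta$. This path is $\mathcal F_T$-measurable. Set $D=\sup_{t<h}|z_r-z_r^0|$. For $h\le1$ we have $|\zeta-\zeta^0|\le\sqrt rD$ on $[0,h)$. On $\mathcal Q'$ we have $|z_t|\ge\rho/2$, so (A) and (16) give

$$
\int_0^h|v-v^0|\,dt\le Mh\delta^\alpha+Mh\delta^{\alpha-1}\big(\sqrt rD+L\rho^Nh\big)+\int_0^h|w|\,dt=o(\delta+D).
$$

Hence $D\le4|\sigma|\delta+o(\delta+D)$, so $D=O(\delta)$. It follows that, on $\mathcal Q'$,

$$
z_r=z_r^0+\sigma\rho^q\mathcal W_t+o(\delta)\qquad\text{uniformly on }[0,h). \tag{17}
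$$

*Anti-concentration.* Fix a nonzero smooth function $\Theta$ with compact support in $(0,1)$, and set

$$
J=\frac1{h\delta}\int_0^h\Theta(t/h)\,z_r\,dt .
$$

Since $z_r$ is the $(m-1)$-th derivative of $z_{r-m+1}$, we may integrate by parts $m-1$ times. On $\mathcal Q$, the Cauchy–Schwarz inequality then gives

$$
|J|\le\|\Theta^{(m-1)}\|_{L^2}\sqrt L\,\rho^{N/2-q}h^{1/2-m}=\|\Theta^{(m-1)}\|_{L^2}\sqrt L\,\Lambda^{1/2-m}.
$$

On the other hand, (17) gives $J=J^0+Z+o(1)$ on $\mathcal Q'$, where $J^0$ is $\mathcal F_T$-measurable and

$$
Z=\sigma h^{-3/2}\int_0^h\Theta(t/h)\,\mathcal W_t\,dt .
$$

Conditionally on $\mathcal F_T$, the variable $Z$ is a nondegenerate Gaussian whose law depends on neither $\rho$ nor $\Lambda$. On $\mathcal Q'$ it lies in an $\mathcal F_T$-measurable interval of length $C\Lambda^{1/2-m}+o(1)$.

Choose $\Lambda$ large, and then $\rho_0$ small, so that $\mathbb P(\mathcal Q')\le1/8$ and $C\sqrt{\rho_0}\le1/16$. Then $\mathbb P(\mathcal Q)\le1/4$. ∎

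### B. Proof of Lemma 2

Work in a small compact neighbourhood $\{R\le R_0\}$ of the origin, with $R_0\le1$. Set $\omega_1=|\chi|/R^a$, $\omega_2=\bar s/R^a$ and $\omega=\omega_1+\omega_2$. Regard $p_d$ and $p_s$ as functions of $(\chi,s,\eta)$, and let $P(\eta)=\partial_{(\chi,s)}p_d(0,0,\eta)$. Taylor's formula and (9) give

$$
p_d=f_0(\eta)+P(\eta)\begin{bmatrix}\chi\\ s\end{bmatrix}+O(\omega R^N),\qquad p_s=l_0(\eta)+O(\omega R^{N'}). \tag{18}
$$

The first estimate uses $2a\ge N$. When $a=N/2$, the second uses $\partial_\zeta p_s(0)=0$.

*Removal of the linear term.* Define

$$
\Psi=\begin{bmatrix}-H^{-1}(\chi+B_0\psi)\\ \psi\end{bmatrix},\qquad\tilde\eta=\eta+P(\eta)\Psi .
$$

By the first hypothesis, $\Psi$ is continuous in time and $\Psi=O(\omega R^a)$. Its drift is $-(\chi,s)+O(\varepsilon R^N)$, and its diffusion coefficient is $O(\varepsilon R^{N'})$. The process $P(\eta_t)$ has drift $O(R^a)$ and diffusion coefficient $O(R^{N'})$.

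Since $|\tilde\eta-\eta|\le C\omega R$, replacing $\eta$ by $\tilde\eta$ changes $f_0$ by $O(\omega R^N)$ and $l_0$ by $O(\omega R^{N'})$. The product rule and (18) therefore give

$$
d\tilde\eta=\big(f_0(\tilde\eta)+O((\omega+\varepsilon)R^N)\big)dt+\big(l_0(\tilde\eta)+O((\omega+\varepsilon)R^{N'})\big)d\mathcal W_t . \tag{19}
$$

By (11), $|\eta|\ge(1-\omega)R$. Hence

$$
|\tilde\eta|\le CR,\qquad|\tilde\eta|^K\ge(1-C\omega)R^K. \tag{20}
$$

*The Lyapunov function.* Choose $\Pi>0$ with $H^\top\Pi+\Pi H\le-2\lambda\Pi$, and let $Q=(\chi^\top\Pi\chi)^{K/(2a)}$. Since $K/a>2$,

$$
\dot Q\le-2\lambda Q+C\omega_2R^K. \tag{21}
$$

For $\Lambda_1,\Lambda_2>0$ to be chosen, set

$$
U=V_1(\tilde\eta)+\Lambda_1Q+\Lambda_2S .
$$

This function is continuous and vanishes exactly at the origin, whatever the value of the timer. It does not jump upwards.

Let $\mathcal D$ and $\Sigma$ be the drift and diffusion coefficient of $U$, and write $\ell=\ell(\tilde\eta)$. The drift of $U^\kappa$ is $\kappa U^{\kappa-1}\mathcal E$, where

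$$
\mathcal E=\mathcal D-\tfrac{1-\kappa}2\frac{\Sigma^2}U\le\mathcal D-\tfrac{1-\kappa}2\big(2\ell\Sigma-\ell^2U\big).
$$

The inequality follows from $(\Sigma-\ell U)^2\ge0$.

By (19), the drift of $V_1(\tilde\eta)$ is $\mathcal L_0V_1(\tilde\eta)+O((\omega+\varepsilon)R^K)$. Using $\ell=O(R^{N'-1})$, $\ell^2\le\lambda$ and the second hypothesis, we also obtain

$$
2\ell\Sigma-\ell^2U\ge\ell^2V_1(\tilde\eta)-\lambda\Lambda_1Q-C(\omega+\varepsilon+\Lambda_2\varepsilon)R^K .
$$

Combining these estimates with (10), (20), (21) and the bound on the drift of $S$ yields

$$
\frac{\mathcal E}{R^K}\le-c_0+\big(C\omega_1-c\Lambda_1\omega_1^{K/a}\big)+\big(C(1+\Lambda_1)\omega_2-c\Lambda_2\omega_2^j\big)+C(1+\Lambda_2)\varepsilon .
$$

The constants do not depend on $\Lambda_1$, $\Lambda_2$ or $\varepsilon$. Choose $\Lambda_1$ large, then $\Lambda_2$ large, and then $\varepsilon$ small, so that each of the last three terms is at most $c_0/4$ for all $\omega_1,\omega_2\in[0,1]$. Then $\mathcal E\le-c_0R^K/4$.

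*Conclusion.* Up to the exit from the neighbourhood or the arrival at the origin, $U^\kappa$ is a nonnegative supermartingale. It converges along almost every path. In particular, a solution that approaches the origin in finite time converges to it and can be held there.

The maximal inequality shows that the probability of leaving any given neighbourhood of the origin tends to zero with the initial state. Moreover, $\int U^{\kappa-1}R^Kdt$ has finite expectation. On the event that the state never leaves $\{R\le R_0\}$, this excludes a positive limit for $U$. Hence $z_t\to0$ almost surely on that event. ∎
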